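# On the Gap between von Neumann Graph Entropy and Structural Information: Sharp Bounds, Extremal Graphs, and Degree-Based Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The von Neumann entropy of a graph depends on the whole Laplacian spectrum, while the structural information depends only on the degrees. Liu, Fu, Wang, and Zhou showed that their difference, the *entropy gap*, lies in $(0,\log_2e]$ for unweighted graphs, and they gave a corresponding bound for weighted graphs.

We prove sharp forms of these bounds. Among connected unweighted graphs of any order $n\ge2$, the gap is uniquely minimized by the complete graph and uniquely maximized by the path, where it equals $\log_2e-1+O(1/n)$. For weighted graphs, the gap lies between an explicit sum over edges and twice that sum, and neither constant can be improved. We also find its exact infimum when every node has at most $k\ge2$ neighbors.

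The statement about the path follows from a finer two-sided bound, and our bounds determine how accurately the degrees predict the von Neumann entropy. Over all functions of the degree sequence, the least worst-case error is exactly $1/4$ bit on unweighted graphs. It tends to $(\log_2e-1)/4\approx0.111$ bit on large connected unweighted graphs. Explicit sums over the degrees achieve both values.

## I. Introduction

Entropy is a common way to summarize the organization of a network in one number. The von Neumann graph entropy $\mathcal H_{\rm vn}$ of Braunstein, Ghosh, and Severini [2] is the Shannon entropy of the rescaled Laplacian eigenvalues. Using degrees in place of eigenvalues gives the much cheaper structural information $\mathcal H_1$ of Li and Pan [3].

The main theorem of Liu, Fu, Wang, and Zhou [1] justifies this substitution. For an undirected graph $G$ with weight matrix $A$ and minimum positive degree $\delta$, the entropy gap $\Delta\mathcal H=\mathcal H_1-\mathcal H_{\rm vn}$ satisfies

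$$0<\Delta\mathcal H(G)\le\frac{\log_2e}{\delta}\cdot\frac{\operatorname{tr}(A^2)}{\operatorname{vol}(G)}.\tag{1}$$

For unweighted graphs, the right side is at most $\log_2e\approx1.443$.

### A. Motivations

The examples in [1] stay far below this constant. Long paths and rings have gap about $\log_2e-1\approx0.443$. Moreover, the left side of (1) gives no information about the size of the gap. This suggests a first question.

**RQ1:** *What are the sharp bounds on the entropy gap, and which graphs attain them?*

Since $\mathcal H_1$ always overestimates $\mathcal H_{\rm vn}$, part of the error should be removable without looking beyond the degrees.

**RQ2:** *How accurately can a function of the degree sequence approximate the von Neumann graph entropy?*

### B. Contributions

We write the gap as an integral of a log-determinant and follow this integral while a connected graph is reduced first to a tree and then to a path. Our estimate for a single step can have the wrong sign, so nodes of large degree are made to compensate for their neighbors.

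- **Connected unweighted graphs.** The degrees confine the gap to an explicit interval of length less than $(\log_2e-1)/2+1/m$, where $m$ is the number of edges (Theorem 1). It follows that the path uniquely maximizes the gap for each order (Corollary 1). On this class, the constant $\log_2e$ is asymptotically one bit too large.
- **Weighted graphs.** We replace the lower bound $0$ by an edge sum that is always at least half the gap (Theorem 2). This theorem implies (1). We also obtain the optimal constant lower bound when the number of neighbors is bounded (Theorem 3).
- **Estimators.** We give degree-based estimators whose worst-case errors are optimal for unweighted graphs and asymptotically optimal for connected unweighted graphs (Theorem 4).

**Roadmap:** Section II discusses earlier work and Section III fixes notation. The bounds are proved in Section IV and applied to estimation in Section V. Section VI concludes. The appendices evaluate the integrals and constants.

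## II. Related Work

**Table I.** Guarantees on the entropy gap, in bits.

| Quantity | From (1) | This paper |
|---|---|---|
| Upper bound, connected unweighted | $1.443$ | $0.443+O(1/n)$ |
| Length of degree-based interval, unweighted | $1.443$ | $0.5$ |
| The same, connected unweighted | $1.443$ | $0.222+1/m$ |
| Lower bound, at most $k\ge2$ neighbors | $0$ | $\log_2e-(k-1)\log_2\frac{k}{k-1}$ |

### A. Degree-Based Bounds

Simmons, Coon, and Datta [4] observed that the gap is nonnegative. Dairyko et al. [5] bounded $\mathcal H_{\rm vn}$ from below by the Rényi 2-entropy and posed extremal problems for $\mathcal H_{\rm vn}$ itself. The closest work is [1]. Besides (1), it gives degree-dependent refinements, which are not shown to lower the universal constant, and the limiting gaps of paths and rings. The entropies of these two families were also approximated in [6].

### B. Relative Entropy

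The gap is the relative entropy of coherence [7] of the rescaled Laplacian. Convexity of this quantity already shows that the gap is at most one bit. Gao and Rouzé [8, Lemma 2.2] compare quantum relative entropy with the Bogoliubov–Kubo–Mori metric. In the notation of Theorem 2, their lemma yields $(4\ln2-2)\mathcal W\le\Delta\mathcal H\le2\mathcal W$. Thus the upper bound $2\mathcal W$ is theirs. For Laplacians, we raise the lower constant to its optimal value $1$.

### C. Determinants and Closed Walks

Expressing spectral sums as integrals of characteristic polynomials goes back to Coulson [9], and Mitchison and Jozsa [10] studied entropy through the coefficients of that polynomial. Closed-walk expansions of log-determinants and comparisons with the regular tree are standard in counting spanning trees [11], [12]. Mohar [13] used the joining of pendant paths to compare Laplacian coefficients of trees. That operation increases both entropies, so studying their difference requires a quantitative version.

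## III. Preliminaries

Let $G=(V,E,A)$ be a finite undirected graph with $n$ nodes, $m\ge1$ edges, positive edge weights, and no loops or multiple edges. It is *unweighted* if all weights equal $1$. Write $d_i=\sum_jA_{ij}$, $D=\operatorname{diag}(d_i)$, and $\operatorname{vol}(G)=\sum_id_i$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Isolated nodes affect neither entropy and are discarded. We set $0\log0=0$.

**Definition 1 (Entropies and entropy gap).** Let $\mathcal H_{\rm vn}(G)$ and $\mathcal H_1(G)$ be the Shannon entropies, in bits, of $(\lambda_i/\operatorname{vol}(G))_i$ and $(d_i/\operatorname{vol}(G))_i$. The entropy gap is

$$\Delta\mathcal H(G)=\mathcal H_1(G)-\mathcal H_{\rm vn}(G)=\frac{\log_2e}{\operatorname{vol}(G)}\,\Gamma(G),\qquad\Gamma(G)=\sum_i\lambda_i\ln\lambda_i-\sum_id_i\ln d_i.$$

The quantity $\Gamma$ is additive over components and homogeneous of degree one in the weights.

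For $a,b>0$, we use the reciprocal logarithmic mean

$$\kappa(a,b)=\int_0^\infty\frac{dt}{(a+t)(b+t)}=\frac{\ln a-\ln b}{a-b},\qquad\kappa(a,a)=\frac1a,$$

which decreases in each argument. Put $c=1-\ln2=0.30685\ldots$ and $\eta=(c-\frac14)/2=0.028426\ldots$. Note that $c\log_2e=\log_2e-1$.

**Definition 2 (Degree correction).** For an integer $d\ge1$, let

$$\phi(d)=\min\{c,\ \kappa(3,d),\ \kappa(4,d)+\eta\},\qquad u(d)=d\,\phi(d).$$

The degree correction of an unweighted graph is

$$\Theta(G)=\frac{\log_2e}{\operatorname{vol}(G)}\sum_iu(d_i).$$

Both $1/3$ and $\ln(4/3)+\eta$ exceed $c$, so $\phi(d)=c$ for $d\le3$. Finally, set

$$\varepsilon_n=\sum_{j\ge1}\frac{2}{j(4n^2j^2-1)}\le\frac{2\zeta(3)}{4n^2-1}<\frac1{n^2}.$$

## IV. Approximation Error Analysis

### A. Bounds for Connected Graphs

**Theorem 1 (Two-sided bound from the degrees).** *Every connected unweighted graph $G$ with $n\ge2$ nodes and $m$ edges satisfies*

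$$\Theta(G)-\frac{\log_2e-1}{2}<\Delta\mathcal H(G)\le\Theta(G)+\frac{(2c+\varepsilon_n)\log_2e}{2m}.$$

*Equality holds on the right if and only if $G$ is the path $P_n$.*

The proof uses an integral representation, two properties of $\phi$, and two graph operations. For $t>0$, define

$$\Lambda_G(t)=\sum_i\ln(d_i+t)-\ln\det(L+tI),\qquad N_t=(D+tI)^{-1/2}A(D+tI)^{-1/2}.$$

**Lemma 1 (Integral representation).** *For every weighted graph,*

$$\Gamma(G)=\int_0^\infty\Lambda_G(t)\,dt,\qquad\Lambda_G(t)=\sum_{\ell\ge2}\frac{\operatorname{tr}(N_t^\ell)}{\ell}.\tag{2}$$

*Consequently,*

$$\Gamma(G)>\sum_{\{i,j\}\in E}A_{ij}^2\,\kappa(d_i,d_j).\tag{3}$$

*Proof.* As $\tau\to\infty$,

$$\int_0^\tau\ln(x+t)\,dt=\tau\ln\tau-\tau+x(1+\ln\tau)-x\ln x+o(1).$$

Since $\sum d_i=\sum\lambda_i$, this gives the first identity.

The matrices $D\pm A$ are positive semidefinite, so $N_t$ has spectrum in $(-1,1)$. Expanding $\Lambda_G(t)=-\ln\det(I-N_t)$ and using $\operatorname{tr}N_t=0$ gives the second identity.

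Each trace is a sum of positive weights of closed walks. The term $\ell=2$ integrates to the right side of (3), and the term $\ell=4$ is positive. ∎

For $d\ge2$, put

$$\omega_d=-\frac12\int_0^\infty\ln\Big(1-\frac1{(d+t)^2}\Big)dt=\int_0^\infty\frac{t\,dt}{(d-1+t)(d+t)(d+1+t)}.$$

The two forms agree by integration by parts. We have $\omega_d\le\omega_2=\frac12\ln\frac{27}{16}<0.27<c$.

**Lemma 2.** *For all integers $a,b\ge1$ and $d\ge2$,*

$$\phi(a)+\phi(b)\le c+\kappa(a,b),\qquad u(d)-u(d-1)>\omega_d.$$

*Proof.* Assume $a\le b$. If $a\le3$, then $\phi(a)=c$ and $\phi(b)\le\kappa(3,b)\le\kappa(a,b)$. If $a\ge4$, then

$$\kappa(a,b)+\tfrac14-\kappa(4,a)-\kappa(4,b)=\int_0^\infty\Big(\frac1{4+t}-\frac1{a+t}\Big)\Big(\frac1{4+t}-\frac1{b+t}\Big)dt\ge0.$$

Hence $\phi(a)+\phi(b)\le\kappa(a,b)+\frac14+2\eta=\kappa(a,b)+c$.

For the second claim, if $\phi(d)=c$, then $u(d)-u(d-1)\ge c>\omega_d$. Otherwise $d\ge4$. Bound $\phi(d-1)$ by the expression that attains the minimum at $d$. For some $k\in\{3,4\}$, this gives

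$$u(d)-u(d-1)\ge d\kappa(k,d)-(d-1)\kappa(k,d-1)=\int_0^\infty\frac{t\,dt}{(d-1+t)(d+t)(k+t)}>\omega_d.\quad∎$$

We measure the effect of graph operations by the *excess*

$$\Xi(G)=\Gamma(G)-\sum_iu(d_i).$$

**Lemma 3 (Deleting an edge).** *If an edge $e$ of an unweighted graph $G$ lies on a cycle, then $\Xi(G)<\Xi(G-e)$.*

*Proof.* Let $e=\{i,j\}$, with endpoint degrees $a,b\ge2$ in $G$. Put $M=L(G-e)+tI$ and $x=\mathbf e_i-\mathbf e_j$. Then $\det(L+tI)=(1+x^\top M^{-1}x)\det M$.

In the formula $x^\top M^{-1}x=\max_z(2x^\top z-z^\top Mz)$, restrict $z$ to vectors supported on $\{i,j\}$. Since $M_{ij}=0$,

$$x^\top M^{-1}x\ge\frac1{a-1+t}+\frac1{b-1+t}.$$

It follows that

$$\Lambda_G(t)-\Lambda_{G-e}(t)\le-\ln\Big(1-\frac1{(a+t)(b+t)}\Big).$$

Apply $(1-\xi\xi')^2\ge(1-\xi^2)(1-\xi'^2)$ with $\xi=1/(a+t)$ and $\xi'=1/(b+t)$, and integrate. This gives $\Gamma(G)-\Gamma(G-e)\le\omega_a+\omega_b$. Lemma 2 finishes the proof. ∎

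A *pendant path* at a node $v$ of a tree $T$ is a component of $T-v$ that is a path joined to $v$ at one of its ends. It may be a single node. For $d\ge3$ and $b\ge1$, define

$$X_d=(d-1)\sqrt{\frac{d+2}{d-2}}\operatorname{arcosh}\frac d2-d\ln d,$$

$$s(d)=u(d)+(3\ln2-2)(d-2)-X_d,\qquad\beta(d,b)=\frac{4(d-2)}{d+2}\cdot\frac{0.27}{b+1}.$$

**Lemma 4 (Joining pendant paths).** *In an unweighted tree $T$, let $v$ have degree $d\ge3$, carry $d-1$ pendant paths, and have a remaining neighbor $w$ of degree $b$. Form $T'$ by concatenating these paths into one pendant path at $v$. Then*

$$\Xi(T')-\Xi(T)\ge s(d)+\beta(d,b).$$

*Proof.* Define $q=q(t)\in(0,1)$ by $q+q^{-1}=2+t$, and let $y=1-q$. Then $y^2/t=q$ and $q(t+y)=y$.

First, consider a pendant path with $\ell$ nodes. Let $\alpha_\ell$ be the corresponding principal minor of $L+tI$, and put $y_\ell=1-\alpha_{\ell-1}/\alpha_\ell$. The recurrence $\alpha_{\ell+1}=(2+t)\alpha_\ell-\alpha_{\ell-1}$, with $\alpha_0=1$ and $\alpha_1=1+t$, gives

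$$\alpha_\ell=\frac{q^{-\ell}+q^{\ell+1}}{1+q},\qquad\alpha_\ell y_\ell=\frac{1-q}{1+q}(q^{-\ell}-q^\ell),\qquad0<y_\ell<y.\tag{4}$$

We also have

$$\alpha_{\ell+\ell'}=\alpha_\ell\alpha_{\ell'}\Big(1+\frac{y_\ell y_{\ell'}}t\Big),\qquad\alpha_{\ell+\ell'}(t+y_{\ell+\ell'})=\alpha_\ell\alpha_{\ell'}(t+y_\ell+y_{\ell'}).\tag{5}$$

The first identity follows by substituting (4). In the second, both sides equal $\det(L(P_{\ell+\ell'+1})+tI)$, computed by a Schur complement onto an end node or an inner node.

Second, we join the paths two at a time. Let $M$ be the principal submatrix of $L+tI$ on the component of $T-v$ containing $w$. Put $g=(M^{-1})_{ww}$ and $g_0=1/(b+t)$. Since $M_{ww}=b+t$ and $M\succeq\mathbf e_w\mathbf e_w^\top$, we have $g_0\le g\le1$. When $j$ paths with $\ell_1,\dots,\ell_j$ nodes remain at $v$, the determinant for the whole tree is

$$\det M\cdot\prod_{i=1}^j\alpha_{\ell_i}\cdot\Big(t+1-g+\sum_{i=1}^jy_{\ell_i}\Big).$$

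By (5), joining the first two paths multiplies it by

$$1+\frac{Zy_{\ell_1}y_{\ell_2}/t}{t+y_{\ell_1}+y_{\ell_2}+Z},\qquad Z=1-g+\sum_{i=3}^jy_{\ell_i}.$$

This factor is nondecreasing in each of $Z,y_{\ell_1},y_{\ell_2}$, and $0\le Z\le Z_j:=1-g_0+(j-2)y$. It is therefore at most

$$1+\frac{qZ_j}{t+2y+Z_j}=(1+q)\frac{t+1-g_0+(j-1)y}{t+1-g_0+jy}.$$

The product over $j=2,\dots,d-1$ telescopes. Writing

$$r=\frac1{d+t-(d-1)q}=\frac q{1+(d-2)q(1-q)},$$

we obtain

$$\frac{\det(L(T')+tI)}{\det(L(T)+tI)}\le(1+q)^{d-2}\,\frac rq\cdot\frac{1-qg_0}{1-rg_0}.$$

Finally, we account for the degrees. The degree of $v$ falls from $d$ to $2$, and $d-2$ leaves acquire degree $2$. Thus

$$\Lambda_T-\Lambda_{T'}\le\ln\big((d+t)r\big)-\ln\big((2+t)q\big)+(d-2)\ln\frac{(1+t)(1+q)}{2+t}+\ln\frac{1-qg_0}{1-rg_0}.$$

Since $r\le q$ and $q(1-q)\le\frac14$, the last term is at most

$$-(q-r)g_0\le-\frac{4(d-2)}{d+2}\cdot\frac{q^2(1-q)}{b+t}.$$

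Integrating with Lemma 5 of Appendix A gives

$$\Gamma(T)-\Gamma(T')\le X_d-2c-(d-2)(2\ln2-1)-\beta(d,b).$$

The value of $\sum_iu(d_i)$ for $T$ minus its value for $T'$ is $u(d)-cd$. Subtracting this, and using $2\ln2-1-c=3\ln2-2$, proves the lemma. ∎

*Proof of Theorem 1.* By (3) and Lemma 2,

$$\Gamma(G)>\sum_{\{i,j\}\in E}\big(\phi(d_i)+\phi(d_j)-c\big)=\sum_iu(d_i)-cm.$$

This is the lower bound.

The upper bound says that $\Xi(G)\le2c+\varepsilon_n$. Lemma 5 gives $\Gamma(P_n)=2cn+\varepsilon_n$, so $\Xi(P_n)=2c+\varepsilon_n$. By Lemma 3, it suffices to prove $\Xi(T)<\Xi(P_n)$ for every tree $T\ne P_n$ of order $n$.

Root $T$ at a leaf. Let $B\neq\varnothing$ be the set of nodes of degree at least $3$, and let $b_v$ be the degree of the parent of $v\in B$. Apply Lemma 4 at the nodes of $B$ in order of decreasing depth. When $v$ is reached, its descendants form $d_v-1$ pendant paths, and both $v$ and its parent still have their original degrees. The final tree is $P_n$, so

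$$\Xi(P_n)-\Xi(T)\ge\sum_{v\in B}\big(s(d_v)+\beta(d_v,b_v)\big).\tag{6}$$

Some summands can be negative. Appendix B shows that

$$\begin{aligned}&s(3)>-0.009,&&s(d)>-0.032\quad(4\le d\le6),\\&s(d)>0\quad(d\ge7),&&s(d)\ge0.1+0.032(d-11)\quad(d\ge11).\end{aligned}\tag{7}$$

Let each node of degree $b\ge11$ give $\nu(b)=s(b)/(b-1)$ to each of its $b-1$ children, and set $\nu(b)=0$ for $b\le10$. Discarding the amounts given to nodes outside $B$, we see that the sum in (6) is at least

$$\sum_{v\in B}\Big(s(d_v)-(d_v-1)\nu(d_v)+\beta(d_v,b_v)+\nu(b_v)\Big).\tag{8}$$

For every $b\ge1$,

$$\frac{0.36}{b+1}+\nu(b)\ge0.032.$$

This is immediate for $b\le10$. For $b\ge11$, the left side multiplied by $b-1$ is at least $0.3+0.1+0.032(b-11)>0.032(b-1)$.

Now $\beta(3,b)=0.6\cdot0.36/(b+1)$, and $\beta(d,b)\ge0.36/(b+1)$ for $d\ge4$. Hence every summand of (8) is positive:

- if $d_v=3$, it exceeds $-0.009+0.6\cdot0.032>0$;
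- if $4\le d_v\le6$, it exceeds $-0.032+0.032=0$;
- if $d_v\ge7$, it is at least $\beta(d_v,b_v)>0$.

Thus $\Xi(T)<\Xi(P_n)$. ∎

### B. Bounds for Weighted Graphs

Define

$$\mathcal W(G)=\frac{\log_2e}{\operatorname{vol}(G)}\sum_{\{i,j\}\in E}A_{ij}^2\kappa(d_i,d_j),\qquad\mathcal U(G)=\sum_i\frac{d_i}{\operatorname{vol}(G)}\log_2\Big(1+\frac{(A^2)_{ii}}{d_i^2}\Big).$$

**Theorem 2 (The gap within a factor of two).** *Every weighted graph satisfies*

$$\mathcal W(G)<\Delta\mathcal H(G)\le\min\{2\mathcal W(G),\,\mathcal U(G)\}.$$

*The ratio $\Delta\mathcal H/\mathcal W$ has infimum $1$ and supremum $2$, already on connected unweighted graphs.*

Since $\kappa(d_i,d_j)\le1/\delta$, the theorem implies (1). The bound $\mathcal U$ is a node-by-node form of the second-moment bound in [1], [5]. We include a short proof of the bound $2\mathcal W$ from [8].

*Proof.* The lower bound is (3). Put $R=(D+tI)^{-1}$. Then

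$$(L+tI)^{-1}=R+RAR+RA(L+tI)^{-1}AR\succeq R+RAR.$$

Using $L\succeq0$ and $\operatorname{tr}(DRAR)=0$, we obtain

$$\sum_i\frac{d_i}{d_i+t}-\sum_i\frac{\lambda_i}{\lambda_i+t}=\operatorname{tr}\big[L\big(R-(L+tI)^{-1}\big)\big]\le\operatorname{tr}(ARAR).$$

The left side integrates to $\Gamma(G)$, and the right side to $2\sum_EA_{ij}^2\kappa(d_i,d_j)$. Hence $\Delta\mathcal H\le2\mathcal W$.

Next, choose an orthonormal eigenbasis of $L$ whose first vector is constant. Let $p_{ij}$ be the squared $i$-th coordinate of the $j$-th vector. Then $\sum_jp_{ij}\lambda_j=d_i$ and

$$\Gamma(G)=\sum_i\sum_{j:\lambda_j>0}p_{ij}\lambda_j\ln\frac{\lambda_j}{d_i}.\tag{9}$$

Jensen's inequality bounds the inner sum by $d_i\ln((L^2)_{ii}/d_i^2)$. As $(L^2)_{ii}=d_i^2+(A^2)_{ii}$, we get $\Delta\mathcal H\le\mathcal U$.

For the star $K_{1,k}$, we have $\Gamma=(k+1)\ln(k+1)-k\ln k$, while the sum in (3) is $k\ln k/(k-1)$. Their ratio tends to $1$. For $K_n$, the two quantities are $n(n-1)\ln\frac n{n-1}$ and $n/2$, and their ratio tends to $2$. ∎

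A bound on the number of neighbors forces a constant gap, whatever the weights.

**Theorem 3 (Optimal constant lower bound).** *Let $k\ge2$ be an integer. If every node of a weighted graph $G$ has at most $k$ neighbors, then*

$$\Delta\mathcal H(G)>\log_2e-(k-1)\log_2\frac k{k-1}.$$

*The right side is the infimum of the gap over unweighted $k$-regular graphs.*

*Proof.* First, let $Y$ be unweighted and $k$-regular. Let $w_\ell(Y)$ be its average number of closed walks of length $\ell$ per starting node. By (2),

$$\frac{\Gamma(Y)}{\operatorname{vol}(Y)}=\sum_{\ell\ge2}\frac{w_\ell(Y)}{\ell(\ell-1)k^\ell}.\tag{10}$$

Let $w_\ell$ be the corresponding count in the infinite $k$-regular tree, which covers $Y$. Then $w_\ell\le w_\ell(Y)\le k^\ell$. The first inequality is an equality below the girth of $Y$ and is strict at the girth. There are $k$-regular graphs of arbitrarily large girth [14]. Hence the infimum of (10) is obtained by substituting $w_\ell$, and it is not attained.

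To evaluate it, put $h=k-1$ and $k+t=\rho^{-1}+h\rho$, with $0<\rho<1/h$. Kesten's formula for the regular tree [15] reads

$$\sum_{\ell\ge0}\frac{w_\ell}{(k+t)^{\ell+1}}=\frac\rho{1-\rho^2}.$$

Since $\int_0^\infty t(k+t)^{-\ell-1}dt=k^{1-\ell}/(\ell(\ell-1))$, the infimum equals

$$\frac1k\int_0^\infty t\Big(\frac\rho{1-\rho^2}-\frac1{k+t}\Big)dt=\int_0^{1/h}\Big(h-\frac{h-1}{1+\rho}-\frac{2h\rho}{1+h\rho^2}\Big)d\rho=1-h\ln\frac kh.$$

This proves the theorem for unweighted $k$-regular graphs.

Second, passing to a finite weight-preserving cover with fibers of equal size cannot increase the gap. Indeed, the closed walks at a node of the cover project injectively to closed walks of the same weight in (2). By taking the bipartite double cover, we may therefore assume that $G$ is bipartite. By König's theorem, its edges then split into $k$ matchings. Let $\pi_j$ be the permutation of $V$ that swaps the ends of each edge in the $j$-th matching and fixes the other nodes.

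Finally, we symmetrize, using a standard construction of highly symmetric covers (compare [16]). Let $F=\langle x_1,\dots,x_k\mid x_j^2=1\rangle$. Take the kernel of the homomorphism

$$F\to\operatorname{Sym}(V)\times\mathbb Z_2^k,\qquad x_j\mapsto(\pi_j,\mathbf e_j),$$

and intersect its images under all permutations of the generators. The quotient $Q$ of $F$ by this normal subgroup is finite and acts on $V$ from the right. Its Cayley graph $Y$ is simple and $k$-regular. It is edge-transitive, because left translations and permutations of the generators are automorphisms.

For $v\in V$, define a weighting $Y_v$ of $Y$. The edge $\{\gamma,\gamma x_j\}$ receives the weight of the edge of the $j$-th matching at $v\gamma$, or zero if there is none. Once zero-weight edges are removed, the map $(v,\gamma)\mapsto v\gamma$ makes $\bigsqcup_vY_v$ a $|Q|$-fold cover of $G$.

Quantum relative entropy is jointly convex [17], so $\Gamma=\operatorname{tr}L(\ln L-\ln D)$ is convex in the weights. Averaging $Y_v$ over the automorphisms of $Y$ gives a constant weighting of the same volume. Therefore

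$$\Gamma(Y_v)\ge\operatorname{vol}(Y_v)\frac{\Gamma(Y)}{\operatorname{vol}(Y)}.$$

Summing over $v$ gives $\Delta\mathcal H(G)\ge\Delta\mathcal H(\bigsqcup_vY_v)\ge\Delta\mathcal H(Y)$, and the regular case applies. ∎

### C. Extremal Graphs

**Corollary 1 (Exact extremes of the entropy gap).** *Every connected unweighted graph $G$ of order $n\ge2$ satisfies*

$$\log_2\frac n{n-1}\le\Delta\mathcal H(G)\le(\log_2e-1)\frac n{n-1}+\frac{\varepsilon_n\log_2e}{2(n-1)}.$$

*Equality holds on the left exactly for $K_n$, and on the right exactly for $P_n$.*

*Proof.* We have $\Theta(G)\le\log_2e-1$ and $m\ge n-1$, both with equality for $P_n$. Theorem 1 thus gives the upper bound and its equality case.

For the lower bound, apply Jensen's inequality to all of (9), with probabilities $p_{ij}\lambda_j/\operatorname{vol}(G)$. Since $p_{i1}=1/n$ and $\lambda_2>0$,

$$\frac{\Gamma(G)}{\operatorname{vol}(G)}\ge-\ln\sum_i\sum_{j\ge2}\frac{p_{ij}d_i}{\operatorname{vol}(G)}=\ln\frac n{n-1}.$$

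Equality forces $\lambda_j=nd_i/(n-1)$ whenever $p_{ij}\lambda_j>0$. Then $d_i^2+d_i=(L^2)_{ii}=nd_i^2/(n-1)$, so every $d_i$ equals $n-1$. Conversely, $K_n$ attains the bound. ∎

## V. Application to Entropy Estimation

For unweighted graphs, consider the estimators

$$\widehat{\mathcal H}(G)=\frac14-\sum_i\frac{d_i}{\operatorname{vol}(G)}\log_2\frac{d_i+1}{\operatorname{vol}(G)},\qquad\widehat{\mathcal H}_{\rm con}(G)=\mathcal H_1(G)-\Theta(G)+\frac{\log_2e-1}4.$$

Like $\mathcal H_1$, each takes $O(n)$ arithmetic operations and logarithms once the degrees are known.

**Theorem 4 (Optimal worst-case error from the degrees).**

1. *Every unweighted graph satisfies $|\mathcal H_{\rm vn}-\widehat{\mathcal H}|\le\frac14$.*
2. *Every connected unweighted graph satisfies $|\mathcal H_{\rm vn}-\widehat{\mathcal H}_{\rm con}|\le\frac{\log_2e-1}4+\frac1m$.*

*No function of the degree sequence has worst-case error below $\frac14$ on the first class, or below $\frac{\log_2e-1}4$ on the second. This remains true if only graphs above any given order are considered.*

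*Proof.* For $1\le a\le b$,

$$\ln(1+1/a)+\ln(1+1/b)-\ln2\le\ln(1+1/b)<1/b\le\kappa(a,b).$$

Summing over edges gives $\mathcal U-\frac12<\mathcal W$. By Theorem 2, $\mathcal U-\frac12<\Delta\mathcal H\le\mathcal U$. Part 1 follows because $\widehat{\mathcal H}=\mathcal H_1-\mathcal U+\frac14$. Part 2 follows from Theorem 1, since $(2c+\varepsilon_n)\log_2e<2$.

If two graphs have the same degree sequence, any degree-based estimator errs on one of them by at least half the difference of their gaps. We give such a pair in each class and let $k\to\infty$.

For the first class, take $k+1$ disjoint copies of $K_{1,k}$. The gap is at most $2\mathcal W=\kappa(1,k)\log_2e\to0$. The disjoint union of $K_{k+1}$ and $k(k+1)/2$ single edges has the same degrees. Each single edge contributes $2\ln2$ to $\Gamma$, so the gap of this graph is at least $\frac12$.

For the second class, put $\ell=\binom k2$. Form $G_1$ by subdividing every edge of $K_k$ once, and $G_2$ by subdividing one edge of $K_k$ exactly $\ell$ times. These connected graphs have the same degrees and volume $4\ell$. Theorem 2 gives $\Delta\mathcal H(G_1)\le\kappa(2,k-1)\log_2e\to0$.

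For $G_2$, keep only those closed walks in (2) that stay on the $\ell$ new nodes. The principal minor of $L+tI$ on these nodes is $q^{-\ell}(1-q^{2\ell+2})/(1-q^2)$, with $q$ as in Lemma 4. Hence

$$\Lambda_{G_2}(t)\ge\ell\ln\big((2+t)q\big)+\ln(1-q^2).$$

The last term is integrable, so Lemma 5 gives $\Gamma(G_2)\ge2c\ell-O(1)$. Therefore $\Delta\mathcal H(G_2)\ge(\log_2e-1)/2-o(1)$. ∎

## VI. Conclusions and Future Work

We have identified the connected unweighted graphs of each order with the largest and smallest entropy gap, and obtained lower bounds with optimal constants for weighted graphs. We have also found the best worst-case accuracy available from the degrees, exactly for unweighted graphs and asymptotically for connected ones.

Two problems remain. One is to maximize the gap over large connected graphs with prescribed minimum degree at least $3$. The other is to determine the range of the gap for each individual degree sequence.

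## Appendix A. Several Integrals

**Lemma 5.** *Let $q\in(0,1)$ satisfy $q+q^{-1}=2+t$. For $d\ge3$ and $b\ge1$,*

$$\int_0^\infty\ln\big((2+t)q\big)dt=2c,\qquad\int_0^\infty\ln\frac{(1+t)(1+q)}{2+t}dt=1-2\ln2,$$

$$\int_0^\infty\ln\frac{d+t}{d+t-(d-1)q}dt=X_d,\qquad\int_0^\infty\frac{q^2(1-q)}{b+t}dt\ge\frac{0.27}{b+1}.$$

*Moreover, $\Gamma(P_n)=2cn+\varepsilon_n$ for $n\ge2$.*

*Proof.* Substituting $t=(1-q)^2/q$ turns $\int_0^\infty\cdots\,dt$ into $\int_0^1\cdots(q^{-2}-1)\,dq$. For $a\ge-1$ with $a\ne0$, elementary integration gives

$$\int_0^\infty\big[\ln(1+aq)-aq\big]dt=1+\frac{3a}2-\frac{(1+a)^2}a\ln(1+a).\tag{11}$$

Since $(x+t)q=1+(x-2)q+q^2$, we also have, for $x\ge0$,

$$\int_0^\infty\big[\ln\big((x+t)q\big)-(x-2)q\big]dt=2+\frac{3(x-2)}2-x\ln x.\tag{12}$$

Indeed, both sides are continuous, have second derivative $-1/x$ for $x>0$, and agree at $x=0$ and $x=4$ by (11).

The first claim is (12) with $x=2$. For the second, add (12) with $x=1$ to (11) with $a=1$, and subtract the first claim.

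For the third, put $\vartheta=\operatorname{arcosh}(d/2)$ and $a_\pm=e^{\pm\vartheta}-1$. Then $a_++a_-=d-2$ and

$$q\big(d+t-(d-1)q\big)=(1+a_+q)(1+a_-q).$$

By (11) and (12), the integral is

$$\vartheta\,\frac{e^{2\vartheta}+e^{-\vartheta}}{e^\vartheta-1}-d\ln d=\vartheta(d-1)\coth\frac\vartheta2-d\ln d=X_d.$$

For the fourth, put $\mu(q)=q(1-q)(1-q^2)$. The integrals of $\mu$, $q\mu$, and $(1-q)^2\mu$ over $[0,1]$ are $7/60$, $1/20$, and $3/70$. By Cauchy–Schwarz, the required integral is

$$\int_0^1\frac{\mu(q)\,dq}{bq+(1-q)^2}\ge\frac{(7/60)^2}{b/20+3/70}=\frac{49}{180(b+6/7)}\ge\frac{0.27}{b+1}.$$

Finally, $\det(L(P_n)+tI)=\alpha_n-\alpha_{n-1}$, so (4) gives

$$\Lambda_{P_n}(t)=(n-2)\ln\big((2+t)q\big)+2\ln\big((1+t)q\big)+\ln\frac{1+q}{1-q}-\ln(1-q^{2n}).$$

By (11) and (12), the first three terms together integrate to $2c(n-2)+4-4\ln2=2cn$. The last term integrates to $\varepsilon_n$, by its power series and the formula $\int_0^\infty q^j\,dt=2/(j^2-1)$ for $j>1$. ∎

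## Appendix B. Proof of (7)

The difference

$$\kappa(3,d)-\kappa(4,d)=\int_0^\infty\frac{dt}{(3+t)(4+t)(d+t)}$$

decreases in $d$. It equals $0.0322\ldots>\eta$ at $d=5$ and $0.028316\ldots<\eta$ at $d=6$. Also $\kappa(3,4)<c$. Hence $\phi(d)=\kappa(4,d)+\eta$ for $d=4,5$, and $\phi(d)=\kappa(3,d)$ for $d\ge6$.

Evaluating the closed formulas gives Table II, which proves (7) for $d\le8$.

**Table II.** Values to within $10^{-4}$.

| $d$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|
| $u(d)$ | $0.9206$ | $1.1137$ | $1.2578$ | $1.3863$ | $1.4828$ | $1.5693$ |
| $X_d$ | $1.0083$ | $1.2979$ | $1.5261$ | $1.7139$ | $1.8734$ | $2.0117$ |
| $s(d)$ | $-0.0083$ | $-0.0253$ | $-0.0299$ | $-0.0099$ | $0.0066$ | $0.0343$ |

Now let $d\ge9$. The identity $(d-1)^2(d+2)=(d+1)^2(d-2)+4$ gives

$$(d-1)\sqrt{\frac{d+2}{d-2}}\le d+1+\frac2{(d+1)(d-2)}.$$

Moreover, $\vartheta=\operatorname{arcosh}(d/2)$ satisfies $e^\vartheta=d-e^{-\vartheta}\le d-1/d$, so $\vartheta\le\ln d-d^{-2}$. Since $2\ln d\le d-2$,

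$$X_d\le\ln d+\frac{2\ln d}{(d+1)(d-2)}-\frac{d+1}{d^2}\le\ln d.$$

Using $(d-3)\kappa(3,d)=\ln d-\ln3$, we conclude that

$$s(d)\ge S(d):=3\kappa(3,d)-\ln3+(3\ln2-2)(d-2).$$

The integral defining $\kappa$ gives $-\partial_d\kappa(3,d)\le\kappa(3,d)/d$, and so

$$S'(d)\ge3\ln2-2-\frac{3\kappa(3,d)}d.$$

The right side increases with $d$. It exceeds $0.018$ at $d=9$ and $0.035$ at $d=11$. Together with $S(9)>0.006$ and $S(11)>0.103$, this proves the remaining cases of (7). ∎
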